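\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xp}{\widetilde{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{FDR Control for Simultaneous Knockoffs: A Proof by One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff filters select variables with a finite sample bound on the false discovery rate (FDR). The Simultaneous knockoff method of Dai and Zheng extends this bound to the search for features that are signals in every one of several independent experiments. We give a short, self-contained proof of their main theorem. Flipping the sign of a selected statistic moves the ``$+1$'' in the knockoff+ rule from the numerator to the denominator. As a result, the FDR equals the expectation of a ratio that is at most the target level by definition. The same calculation handles the modified FDR of the knockoff filter. It needs no martingale, no ordering of the statistics, and no comparison between leave-one-out thresholds.
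\end{abstract}

\section{Introduction}\label{sec:intro}

An association is more convincing when it appears in several independent studies. A geneticist may want variants that affect a trait in every cohort, and a mediation analysis asks for features related to both a treatment and an outcome. In such problems, a selected feature is a false discovery as soon as it is null in one study.

To make this precise, consider $K$ independent experiments on the same features $[p]=\{1,\dots,p\}$. Experiment $k$ has a design $\X^k\in\R^{n_k\times p}$, responses $\Y^k$, and a set $\HH^k\subseteq[p]$ of null features. The union null set is $\HH=\bigcup_{k=1}^K\HH^k$, and the FDR of a selection $\widehat S\subseteq[p]$ is
\[
\textnormal{FDR}(\widehat S)=\EE{\frac{|\widehat S\cap\HH|}{|\widehat S|\vee1}}.
\]
\citet[Theorem 1]{dai2021} proved that their Simultaneous knockoff+ procedure controls this quantity, and that their Simultaneous knockoff procedure controls a modified version of it. This note gives a simpler proof of both statements.

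\subsection{Prior work}

\paragraph{Knockoff-based methods}
Fixed-X knockoffs are due to \citet{barber2015} and Model-X knockoffs to \citet{candes2018}. In both, exchanging a null feature with its knockoff preserves the law of the test statistics. \citet{dai2021} carried this symmetry over to union nulls. \citet{li2021} developed a multi-environment filter for the same hypotheses. Our Lemma~\ref{lem:flip} and its proof are the single-feature case of arguments in the first three of these papers.

\paragraph{Existing proofs of FDR control}
The difficulty is that the threshold depends on the signs whose symmetry one wants to use. The usual proofs first reduce the theorem to an intermediate inequality of the form
\begin{equation}\label{eq:old}
\EE{\frac{\#\{j\in\HH:W_j\ge\tau\}}{1+\#\{j\in\HH:W_j\le-\tau\}}}\le1,
\end{equation}
where the $W_j$ are the filter statistics and $\tau$ is the threshold. \citet{barber2015} prove \eqref{eq:old} by sorting the statistics, verifying a backward supermartingale, applying optional stopping, and evaluating a binomial expectation. Dai and Zheng follow this route, as does the recent exposition of \citet{hemerik2026}.

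The simplest earlier proof we know, and the closest to ours, is the leave-one-out argument of \citet{barber2020}; see also \citet{zhang2026}. It attaches to each $j$ a threshold $T_j$, computed with $|W_j|$ in place of $W_j$, and flips one sign in each term of \eqref{eq:old}. The resulting terms involve different thresholds. A further result, their Lemma 6, compares $T_j$ with $T_k$ so that the terms can be added. \citet{deng2026} give martingale, combination and ``flip-one'' proofs for competition procedures, all of which begin by reducing to an inequality of type \eqref{eq:old}. Our comparison with their work concerns this shared reduction only; we have not examined their later steps.

We take the idea of flipping one null sign at a time from \citet{barber2020}. Single flips are also used by \citet{soloff2026} and \citet{xiang2026} to control the boundary FDR of other filters. Auxiliary thresholds that count one extra rejection, one for each hypothesis, are familiar from leave-one-out analyses of the Benjamini--Hochberg procedure and of conformal selection \citep{ferreira2006,lee2024}.

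\subsection{Our contributions}

The theorem is that of Dai and Zheng. The contributions concern its proof.
\begin{enumerate}
\item We use one explicit auxiliary threshold, the same for all features. This removes the thresholds $T_j$ and the lemma that compares them.
\item We flip signs in the false discovery proportion itself. This removes the intermediate inequality \eqref{eq:old} and gives an exact formula for the error rate, from which the bound is immediate.
\item We treat both filters in one calculation, with ties and zero statistics allowed. The required symmetry is proved from the model assumptions, so no earlier knockoff result is invoked.
\end{enumerate}

Section~\ref{sec:meth} recalls the procedure. Section~\ref{sec:theo} states the theorem and the identity behind it, and Section~\ref{sec:disc} comments on them. The complete proofs are in Appendix A.

\section{Methods}\label{sec:meth}

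\subsection{The Fixed-X and the Model-X settings}\label{sec:models}

Consider one experiment and omit its index. Let $\Xp$ be the knockoff matrix and put $\A=[\X\ \Xp]$. Let $P_j$ be the $2p\times2p$ permutation matrix that exchanges coordinates $j$ and $j+p$. The test statistics form a row vector $\U=[\mathbf Z,\widetilde{\mathbf Z}]=z(\A,\Y)\in\R^{2p}$. As always for knockoffs, exchanging a feature with its knockoff exchanges their statistics:
\begin{equation}\label{eq:equiv}
z(\A P_j,\Y)=z(\A,\Y)P_j\qquad\text{for all }j\in[p].
\end{equation}
The experiment follows one of two settings.
\begin{itemize}
\item \textit{Fixed-X.} The matrix $\A$ is fixed, or conditioned on, and $\Y\sim\mathcal N(\X\beta,\sigma^2I)$. The knockoffs satisfy
\begin{equation}\label{eq:gram}
\Xp^\top\Xp=\X^\top\X,\qquad \Xp^\top\X=\X^\top\X-\diag(s)
\end{equation}
for some $s\ge0$, and $z$ depends on the data only through $(\A^\top\A,\A^\top\Y)$. Feature $j$ is null if $\beta_j=0$.
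\item \textit{Model-X.} The rows of $(\X,\Y)$ are i.i.d.\ copies of $(X,Y)$, and the law of $Y$ given $X$ is arbitrary. The knockoffs satisfy $\Xp\indep\Y\mid\X$ and $\A P_j\eqd\A$ for all $j$. Feature $j$ is null if $X_j\indep Y\mid X_{-j}$.
\end{itemize}

\subsection{Simultaneous knockoff framework}

\subsubsection{Preliminaries}

For $w\in\R^p$, let $w^{(j)}$ be $w$ with the sign of its $j$-th entry reversed. Let $\MM(w)=\{|w_i|:w_i\ne0\}$, and for $t\in(0,\infty]$ put
\[
R_w(t)=\#\{i:w_i\ge t\},\qquad N_w(t)=\#\{i:w_i\le-t\}.
\]
We use the conventions $\min\emptyset=\infty$ and $0/0=0$.

\begin{definition}\label{def:osff}
A map $f:\R^{2pK}\to\R^p$ is a one swap flip sign function (OSFF) if
\[
f(u^1,\dots,u^kP_j,\dots,u^K)=f(u^1,\dots,u^K)^{(j)}\qquad\text{for all }k\in[K],\ j\in[p].
\]
\end{definition}

Dai and Zheng state this for swaps of sets of features, which is equivalent by iteration. Their basic example is $W_j=\prod_{k=1}^K(Z^k_j-\widetilde Z^k_j)$.

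\subsubsection{Algorithm}

Fix a target level $q>0$.
\begin{itemize}
\item \textit{Step 1.} Construct knockoffs separately in each experiment, so that the pairs $(\A^k,\Y^k)$ are independent.
\item \textit{Step 2.} Compute the test statistics $\U^k=z^k(\A^k,\Y^k)$.
\item \textit{Step 3.} Compute $\W=f(\U^1,\dots,\U^K)$ for an OSFF $f$.
\item \textit{Step 4.} Take $a=0$ for the knockoff filter or $a=1$ for the knockoff+ filter. Select $\widehat S_a=\{j:W_j\ge\tau_a(\W)\}$, where
\begin{equation}\label{eq:tau}
\tau_a(w)=\min\left\{t\in\MM(w):\frac{a+N_w(t)}{R_w(t)\vee1}\le q\right\}.
\end{equation}
\end{itemize}

\section{Theoretical Results}\label{sec:theo}

\begin{theorem}[\citealp{dai2021}]\label{thm:main}
Suppose that each of the $K$ independent experiments follows one of the settings in Section~\ref{sec:models}, not necessarily the same one. Then, for every OSFF and every $q>0$,
\[
\EE{\frac{|\widehat S_0\cap\HH|}{|\widehat S_0|+1/q}}\le q
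\qquad\text{and}\qquad
\EE{\frac{|\widehat S_1\cap\HH|}{|\widehat S_1|\vee1}}\le q.
\]
\end{theorem}

Fix $a\in\{0,1\}$ and set $c=(1-a)/q$. The error rate in the theorem is then the expectation of $|\widehat S_a\cap\HH|/(|\widehat S_a|+c)$ in either case. Define the auxiliary threshold
\begin{equation}\label{eq:star}
\tau^*(w)=\min\left\{t\in\MM(w):\frac{N_w(t)}{1+R_w(t)+c}\le q\right\}.
\end{equation}
For knockoff+ we have $c=0$, so this is the original rule with the $1$ moved to the denominator. We prove the identity
\begin{equation}\label{eq:identity}
\EE{\frac{|\widehat S_a\cap\HH|}{|\widehat S_a|+c}}
=\EE{\frac{\#\{j\in\HH:W_j\le-\tau^*(\W)\}}{1+R_\W(\tau^*(\W))+c}}.
\end{equation}
By \eqref{eq:star}, the ratio on the right never exceeds $q$. The model assumptions enter only through the following lemma.

\begin{lemma}\label{lem:flip}
Under the assumptions of Theorem~\ref{thm:main}, $\W^{(j)}\eqd\W$ for each $j\in\HH$.
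\end{lemma}

\section{Discussion}\label{sec:disc}

The usual motivation for knockoffs is that large negative null statistics stand in for false discoveries. Identity \eqref{eq:identity} makes this exact for a data-dependent threshold, provided that the negative statistics are counted at $\tau^*$ and the denominator is increased by one.

The proof also explains why the leave-one-out thresholds of \citet{barber2020} agree. Applied to $w=\W^{(j)}$, the argument in Appendix A.1 shows that $T_j=\tau^*(\W)$ whenever $W_j\le-T_j$. Once this common value is written down, there is nothing left to compare.

This note concerns valid knockoffs. The robustness bound of Dai and Zheng for a misspecified covariate distribution (their Theorem 2) is a separate result and is not treated here.

\appendix
\section*{Appendix A: Proofs}

\subsection*{A.1: Proof of Theorem~\ref{thm:main}}

Fix $w\in\R^p$ and $j\in[p]$, and let $v=w^{(j)}$. Then $\MM(v)=\MM(w)$. For $0<t\le w_j$ we have $N_v(t)=1+N_w(t)$ and $1+R_v(t)=R_w(t)\ge1$. Since $qc=1-a$, it follows that for these $t$,
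\[
a+N_w(t)\le q\,(R_w(t)\vee1)
\quad\Longleftrightarrow\quad
N_v(t)\le q\,(1+R_v(t)+c).
\]
If some $t\in\MM(w)$ with $t\le w_j$ satisfies these inequalities, then the least such $t$ is both $\tau_a(w)$ and $\tau^*(v)$. If none does, in particular if $w_j\le0$, then both thresholds exceed $w_j=-v_j$. Hence
\begin{equation}\label{eq:point}
\frac{\ind{w_j\ge\tau_a(w)}}{R_w(\tau_a(w))+c}
=\frac{\ind{v_j\le-\tau^*(v)}}{1+R_v(\tau^*(v))+c},
\end{equation}
because in the first case both numerators are $1$ and the denominators agree, and in the second both numerators are $0$.

Now take $w=\W$ and $j\in\HH$. By Lemma~\ref{lem:flip}, the expectation of the right side of \eqref{eq:point} is unchanged when $v=\W^{(j)}$ is replaced by $\W$. Summing over $j\in\HH$ gives \eqref{eq:identity}, and therefore
\[
\EE{\frac{|\widehat S_a\cap\HH|}{|\widehat S_a|+c}}
\le\EE{\frac{N_\W(\tau^*(\W))}{1+R_\W(\tau^*(\W))+c}}\le q.
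\]
The last ratio is at most $q$ by \eqref{eq:star} when $\tau^*(\W)$ is finite, and is $0$ otherwise. \qed

\subsection*{A.2: Proof of Lemma~\ref{lem:flip}}

Choose $k$ with $j\in\HH^k$ and write $P=P_j$. It is enough to show that $\U^kP\eqd\U^k$, since independence of the experiments and Definition~\ref{def:osff} then give
\[
\W^{(j)}=f(\U^1,\dots,\U^kP,\dots,\U^K)\eqd f(\U^1,\dots,\U^K)=\W.
\]
Omit the index $k$. By \eqref{eq:equiv}, we must show that $z(\A P,\Y)\eqd z(\A,\Y)$.

\textit{Fixed-X.} Let $G=\A^\top\A$ and $b=(\beta^\top,0^\top)^\top\in\R^{2p}$, so that $\A^\top\Y\sim\mathcal N(Gb,\sigma^2G)$. We have $PGP=G$ by \eqref{eq:gram}, and $Pb=b$ because $\beta_j=0$. Thus $\A P$ also has Gram matrix $G$, and $(\A P)^\top\Y$ is Gaussian with mean $PGb=PGPb=Gb$ and covariance $\sigma^2PGP=\sigma^2G$. The pair on which $z$ depends therefore has the same law before and after the swap.

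\textit{Model-X.} The rows are i.i.d.\ and $j$ is null, so $\Y\indep\X_j\mid\X_{-j}$. Together with $\Xp\indep\Y\mid\X$, this shows that the conditional law of $\Y$ given $\A$ depends only on the columns $\X_{-j}$, which the swap leaves in place. Hence the same kernel gives the law of $\Y$ conditional on $\A$ and conditional on $\A P$. Since $\A P\eqd\A$, we obtain $(\A P,\Y)\eqd(\A,\Y)$, and applying $z$ finishes the proof. \qed

\end{document}
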